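\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{fact}{Fact}
\newcommand{\sep}{\operatorname{sep}}

\title{Checking Partial Total Positivity\\ with Randomly Placed Unspecified Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider $n$-by-$n$ partial matrices with $x$ unspecified entries, no two in the same row or column. We prove that for almost all placements of these entries, partial total positivity can be checked in $O(e^{5\sqrt x}n^3)$ arithmetic operations, whatever the data. The previous bound was $O(2^xn^3)$. In particular, $O(\log^2n)$ randomly placed entries can be handled in polynomial time. The exponent is optimal up to a constant factor: for every placement, a test by positivity of minors needs $2^{\Omega(\sqrt x)}$ minors, and the randomized exponential time hypothesis gives a matching lower bound for general algorithms. Under the same hypothesis, partial total nonnegativity is harder, requiring time $2^{\Omega(x/\log x)}$ on random placements.
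\end{abstract}

\section{Background}

A real matrix is \textit{totally positive} (TP) if every minor is positive, and \textit{totally nonnegative} (TN) if no minor is negative. Fekete's criterion says that a matrix is TP as soon as its contiguous minors are positive. It is even enough to look at the initial minors, of which there is one per entry \cite{GP,FJ}. In a \textit{partial matrix}, some entries are left unspecified. We call their positions \textit{holes}. The dimensions and the holes form the \textit{pattern}, and the specified entries are the \textit{data}. A minor is \textit{specified} if it involves no hole, and a partial matrix is \textit{partial TP} (\textit{partial TN}) if its specified minors are all positive (nonnegative).

Carter and Johnson \cite{CJ} proved that checking either property is co-NP-complete. They also gave an $O(2^xn^3)$ algorithm for partial TP on $n$-by-$n$ partial matrices with $x$ holes. It deletes the row or the column of each hole in all possible ways and applies Dodgson condensation to what remains. Thus $O(\log n)$ holes can be handled in polynomial time, and the same holds for partial TN. More generally, they showed that it suffices to examine the maximal bicliques in the bipartite graph of specified entries. We know of no better published bounds.

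Neither the number of holes nor this graph records the order of the rows and columns, on which total positivity depends. We therefore ask how hard the problem is when the data are arbitrary but the holes are in typical position. A \textit{line} is a row or a column, and a \textit{rook pattern} is an $n$-by-$n$ pattern with at most one hole in each line. Each rook pattern with $x$ holes has $2^x$ maximal bicliques, so the algorithms above get their full exponential factor on every one of them. We show that almost all of these bicliques can usually be ignored.

In Section~\ref{redundant}, we extend Fekete's criterion to partial matrices, using an implication among minors that arises when four holes form a ``pinwheel.'' In Section~\ref{alg}, we deduce an algorithm whose cost on rook patterns is governed by the number of separable subsequences of the permutation formed by the holes. For almost all rook patterns it takes $O(e^{5\sqrt x}n^3)$ operations. In Section~\ref{hard}, we show that every rook pattern with $x$ holes can encode a 3-CNF formula with $\Omega(\sqrt x)$ clauses, and that testing it by positivity of minors takes $2^{\Omega(\sqrt x)}$ minors. Random rook patterns are thus the easiest ones, up to a constant factor in the exponent.

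Finally, in Section~\ref{tn}, we show that for partial TN almost every rook pattern can encode $\Omega(x/\log x)$ clauses. Under the randomized exponential time hypothesis, it follows that $\log^2n$ holes is the threshold for checking partial TP in polynomial time on random rook patterns, and that partial TN is already intractable there.

\section{Redundant Minors}
\label{redundant}

Write $\Delta(I,J)$ for the minor with row set $I$ and column set $J$, with $\Delta(\emptyset,\emptyset)=1$. Fix a pattern. We call a specified minor of order $k$ \textit{redundant} if it is positive for all real data that make every other specified minor of order at most $k$ positive.

There are two ways in which we will recognize redundancy. A specified minor $\Delta(I,J)$ has a \textit{gap} if some row $i\notin I$ with $\min I<i<\max I$ has no hole in the columns $J$, or if the same holds with rows and columns exchanged. Gaps underlie the ``atoms'' that Carter and Johnson use for the TP completion problem \cite[Section 3.2]{atomic}.

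The second way appears to be new. We say that $\Delta(I,J)$ has a \textit{pinwheel} if there are rows $i_1<i_2<i_3<i_4$ and columns $j_1<j_2<j_3<j_4$ with
\[ i_1,i_4\in I,\qquad i_2,i_3\notin I,\qquad j_1,j_4\in J,\qquad j_2,j_3\notin J, \]
such that $(I\cup\{i_2,i_3\})\times(J\cup\{j_2,j_3\})$ contains exactly four holes, and these lie in the chosen rows and columns in one of the arrangements
\[
\begin{bmatrix} *&?&*&*\\ *&*&*&?\\ ?&*&*&*\\ *&*&?&* \end{bmatrix}
\qquad\text{or}\qquad
\begin{bmatrix} *&*&?&*\\ ?&*&*&*\\ *&*&*&?\\ *&?&*&* \end{bmatrix}.
\]
These are the permutations $2413$ and $3142$. Their connection with the pinwheel tiling of a square by five rectangles is familiar from the study of floorplans \cite{ABP}.

\begin{lemma}
\label{pin}
A specified minor with a gap or a pinwheel is redundant.
\end{lemma}
\begin{proof}
Let $\Delta(I,J)$ have order $k$, and suppose all other specified minors of order at most $k$ are positive. If row $i$ is a gap, then the submatrix on $(I\cup\{i\})\times J$ is fully specified, and $\Delta(I,J)$ is not one of its contiguous minors. Fekete's criterion shows that this submatrix is TP. Column gaps are symmetric.

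Now suppose there is a pinwheel. After transposing, we may assume it is the first arrangement. Put $I'=I\setminus\{i_1,i_4\}$ and $J'=J\setminus\{j_1,j_4\}$. For each of the twelve starred positions $(p,q)$, the minor $g_{pq}=\Delta(I'\cup\{i_p\},J'\cup\{j_q\})$ is specified and positive. For $p<p'$ and $q<q'$ giving four starred positions, the Desnanot--Jacobi identity reads
\[ g_{pq}g_{p'q'}-g_{pq'}g_{p'q}=\Delta(I',J')\,\Delta(I'\cup\{i_p,i_{p'}\},J'\cup\{j_q,j_{q'}\}). \]
So the last minor, which is specified and of order $k$, is positive exactly when the ratio
\[ R(pp'|qq')=\frac{g_{pq}\,g_{p'q'}}{g_{pq'}\,g_{p'q}} \]
exceeds $1$. Direct cancellation gives
\[ R(14|14)=R(12|13)\,R(13|34)\,R(23|23)\,R(24|12)\,R(34|24), \]
and only starred positions occur here. The five factors on the right exceed $1$. Hence $R(14|14)>1$, and $\Delta(I,J)>0$.
\end{proof}

The five minors used in this proof may be redundant themselves, so discarding all redundant minors at once looks circular. It is nevertheless allowed.

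\begin{theorem}
\label{fekete}
A partial matrix is partial TP if and only if its specified minors that are not redundant are positive. In particular, it suffices to check the specified minors with neither a gap nor a pinwheel.
\end{theorem}
\begin{proof}
Suppose $M$ is not partial TP although its non-redundant specified minors are positive. Let $k$ be the least order of a nonpositive specified minor.

Order the positions row by row, from left to right, and call the bottom right position of a minor its \textit{corner}. If the entry at position $e$ is $m_e$, then a specified minor of order at most $k$ with corner $e$ has the form $c\,(m_e-t)$. Here $c$ and $t$ depend only on earlier entries, and $c$ is a specified minor of order less than $k$, so $c>0$. By a small perturbation, we may therefore assume that some specified minor of order $k$ is negative. By another, we may assume that the data are algebraically independent over $\mathbb Q$. These perturbations keep all positive minors positive.

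Let $e$ be the first position that is the corner of a negative specified minor of order $k$. The specified minors of order $k$ with corner $e$ have distinct thresholds $t$. Indeed, if $D=c(m_e-t)$ and $D'=c'(m_e-t)$, then $c'D=cD'$ as polynomials. Since $D$ is irreducible and $c$ does not involve $m_e$, we get that $D$ divides $D'$, so they are the same minor. Let $D$ be the one with the largest threshold. It is negative in $M$.

Raise $m_e$ to this threshold. Then $D=0$, and all other specified minors of order at most $k$ with corner at or before $e$ are positive. Now reset the later specified entries in order, making each so large that the specified minors of order at most $k$ having it as corner are positive. This is possible because their coefficients $c$ have order less than $k$ and earlier corners. In the resulting data, $D$ is the only nonpositive specified minor of order at most $k$. So $D$ is not redundant, which contradicts $D<0$ in $M$.

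The converse is immediate, and the last assertion follows from Lemma~\ref{pin}.
\end{proof}

\section{Partial TP in Subexponential Time on Almost All Rook Patterns}
\label{alg}

A permutation is \textit{separable} if it has no subsequence in the relative order $2413$ or $3142$. A family $\mathcal F$ of sets \textit{shatters} a set $S$ if every subset of $S$ has the form $F\cap S$ with $F\in\mathcal F$. We use two known facts. The first follows from the enumeration of separable permutations by the Schr\"oder numbers \cite{West}. The second is Pajor's form of the Sauer--Shelah lemma \cite{Pajor,ARS}.

\begin{fact}
There are at most $(3+2\sqrt2)^s$ separable permutations of length $s$.
\end{fact}

\begin{fact}
A family $\mathcal F$ of subsets of a finite set shatters at least $|\mathcal F|$ sets.
\end{fact}

A hole is \textit{isolated} if no other hole shares its row or column. Any set of isolated holes forms a permutation. For a pattern $P$, let $\sep(P)$ be the number of sets of isolated holes, including the empty set, that form a separable permutation.

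A \textit{coloring} makes each hole red or blue. Given a coloring $\chi$, deleting the column of every red hole and the row of every blue hole turns a partial matrix $M$ into a conventional matrix $M_\chi$. The algorithm of \cite{CJ} goes through all colorings. We will need only some of them.

Four isolated holes form a \textit{bad quadruple} if they are arranged as $2413$ or $3142$, the top and bottom ones are red, and the other two are blue. A \textit{window} is a product of an interval of rows and an interval of columns. A coloring is \textit{admissible} for a window $W$ if
\begin{enumerate}
\item[(i)] each hole outside $W$ is blue when its row misses $W$, and red otherwise, and
\item[(ii)] there is no bad quadruple inside $W$.
\end{enumerate}

\begin{theorem}
\label{main}
Let $P$ be any $n$-by-$n$ pattern with $x$ holes, of which $z$ are not isolated. At most $(x+1)^42^z\sep(P)$ colorings are admissible for some window. A partial matrix $M$ with pattern $P$ is partial TP if and only if $M_\chi$ is TP for all such colorings $\chi$. This can be checked in $x^{O(1)}2^z\sep(P)\,n^3$ arithmetic operations for $x\ge2$.
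\end{theorem}
\begin{proof}
\textbf{Correctness:} If $M$ is partial TP, then every $M_\chi$ is TP. Conversely, let $\Delta(I,J)$ be a specified minor with neither a gap nor a pinwheel, and let $W$ be the smallest window containing $I\times J$. Color a hole in $W$ red if its row is in $I$ and blue otherwise, and color the remaining holes by (i). No row of $I$ or column of $J$ is deleted, so $\Delta(I,J)$ is a minor of $M_\chi$.

Suppose $W$ contains a bad quadruple. Its red holes have rows in $I$, and hence columns outside $J$. Its blue holes have rows outside $I$. These two rows are not gaps and the holes are isolated, so the blue holes have columns in $J$. The four lines outside $I$ and $J$ contain no further holes, again by isolation. This is a pinwheel, a contradiction. So $\chi$ is admissible, and Theorem~\ref{fekete} applies.

\textbf{Counting:} Admissibility depends only on which holes have their row in $W$ and which have their column in $W$. There are at most $(x+1)^4$ such types of window. Given a set $H$ of isolated holes, consider the family of red sets of the colorings of $H$ with no bad quadruple. A set shattered by this family is separable, since four holes arranged as $2413$ or $3142$ have one forbidden coloring. By Pajor's lemma, the family has at most $\sep(P)$ members. Hence each type of window has at most $2^z\sep(P)$ admissible colorings.

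\textbf{Algorithm:} For each type of window, proceed as follows.
\begin{enumerate}
\item Starting from the empty coloring, add the isolated holes in the window one at a time. Extend each coloring on the current list in both ways, and drop those with a bad quadruple.
\item Extend each surviving coloring by (i) outside the window, and in all possible ways to the non-isolated holes inside it.
\item Check each resulting $M_\chi$ for TP in $O(n^3)$ operations by Dodgson condensation \cite{CJ}.
\end{enumerate}
The count above applies to every intermediate set $H$ in step 1, so no list there has more than $2\sep(P)$ members. The time bound follows.
\end{proof}

The numbers stored during Dodgson condensation are minors of $M$. For rational data, the cost in bit operations is therefore larger only by a factor polynomial in the input length.

A \textit{test} for a pattern is a set of specified minors whose positivity implies partial TP for all real data. A \textit{random} rook pattern is chosen uniformly among those with given $n$ and $x\le n$. The first moment calculation below is the one used for longest pattern-avoiding subsequences by Albert \cite[Lemma 1]{Albert}.

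\begin{cor}
\label{random}
With probability tending to $1$ as $x\to\infty$, a random rook pattern has a test with $O(e^{5\sqrt x}n^2)$ minors, and partial TP can be checked for all data with that pattern in $O(e^{5\sqrt x}n^3)$ operations. If $x=O(\log^2n)$, the algorithm runs in polynomial time on all but a fraction $1/n$ of rook patterns.
\end{cor}
\begin{proof}
Here $z=0$, and the holes form a uniformly random permutation. With $\gamma=3+2\sqrt2$,
\[ \mathbb E\,\sep(P)\le\sum_{s=0}^x\binom xs\frac{\gamma^s}{s!}\le\Bigl(\sum_{s\ge0}\frac{(\gamma x)^{s/2}}{s!}\Bigr)^2=e^{(2+2\sqrt2)\sqrt x}. \]
Since $2+2\sqrt2<4.9$, Markov's inequality gives $\sep(P)\le e^{4.9\sqrt x}$ with probability tending to $1$. It also gives $\sep(P)\le ne^{4.9\sqrt x}$ with probability at least $1-1/n$. Now apply Theorem~\ref{main}, taking the initial minors of the matrices $M_\chi$ as the test.
\end{proof}

The first assertion also holds if the holes are a uniformly random $x$-element subset of all $n^2$ positions, provided $x=o(n^{2/3})$. In that model the bound on $\mathbb E\,\sep(P)$ is unchanged, and $\mathbb E\,z\le2x^2/n=o(\sqrt x)$.

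\section{Every Rook Pattern is Hard}
\label{hard}

The lower bounds need three constructions. The first places a subset sum problem in the minors of one order while keeping all smaller minors positive. Subset sums have been encoded in Vandermonde-type determinants before, to show that detecting a vanishing maximal minor is hard \cite{Kha,CFGK}. When lines have weights, we write $w(I)$ for the total weight of a set $I$ of lines.

\begin{lemma}
\label{encode}
Suppose the lines of a rectangular array have integer weights, with the row weights strictly monotone and the column weights strictly monotone. Let $k$ be a positive integer not exceeding either dimension, and let $Z,T$ be integers. In polynomial time, one can fill the array with an integer matrix $N$ such that
\begin{enumerate}
\item every minor of order less than $k$ is positive, and
\item a minor $\Delta(I,J)$ of order $k$ with $w(I)+w(J)\ge Z$ is negative if $w(I)+w(J)=Z$ and $w(I)=T$, and is positive otherwise.
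\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_i$ and $w'_j$ be the row and column weights. Put $\Lambda=2\sum_i|w_i|+2|T|+2$ and
\[ F(U,V)=\Lambda(U+V-Z)+2(U-T)(Z-T-V)-1. \]
This is affine in each variable. With $E=U+V-Z$, it equals $E(\Lambda-2(U-T))+2(U-T)^2-1$. So $F(w(I),w(J))$ has the sign required in the second condition.

Choose global signs so that $u_i=\pm w_i$ and $v_j=\pm w'_j$ are increasing, and set
\[ n_{ij}(\varepsilon)=\sum_{p=0}^{k-2}(\varepsilon u_iv_j)^p+(\varepsilon u_iv_j)^{k-1}F(w_i,w'_j). \]
Consider a minor $\Delta(I,J)$ of order $\ell\le k$. Taking successive divided differences of its rows and of its columns writes it as the product of two positive Vandermonde determinants and $\det(d_{pq})_{0\le p,q<\ell}$. Here $d_{pq}$ is the divided difference of order $p$ in $u$ and order $q$ in $v$, taken on the first $p+1$ rows and $q+1$ columns of the minor.

A divided difference of order $p$ sends lower powers of $u$ to $0$, sends $u^p$ to $1$, and sends $u^{p+1}$ to the sum of the nodes. So $d_{pq}$ is divisible by $\varepsilon^{\max(p,q)}$. Dividing row $p$ by $\varepsilon^p$ and setting $\varepsilon=0$ leaves a triangular matrix. Its diagonal entries are $1$ for $p\le k-2$ and $F(w(I),w(J))$ for $p=k-1$. Thus every minor in the statement is an integer polynomial in $\varepsilon$ whose lowest nonzero coefficient has the required sign.

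Let $A\ge1$ bound the sum of the absolute values of the coefficients of each $n_{ij}$. Then $k!A^k$ is such a bound for these minors. At $\varepsilon=1/(2\,k!A^k)$, each has the sign of its lowest nonzero coefficient. Multiply all entries by $\varepsilon^{1-k}$ to obtain $N$. The entries have polynomial length.
\end{proof}

The second construction is a form of bordering that keeps the entries short. It uses the correspondence between Monge matrices and total positivity; see \cite{GN}. The \textit{trace} in a window $W$ of a minor with rows $i_1<\dots<i_\ell$ and columns $j_1<\dots<j_\ell$ is the minor on those rows $i_t$ and columns $j_t$ for which $(i_t,j_t)\in W$.

\begin{lemma}
\label{border}
Let $W$ be a window in a pattern, and let $N$ be integer data on $W$ with no vanishing specified minor. In polynomial time, one can construct integer data $M$ on the whole pattern such that each specified minor of $M$ has the sign of its trace in $N$.
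\end{lemma}
\begin{proof}
Set $n_{ij}=1$ at the specified positions outside $W$. Let $f(i,j)$ count the squares $\{p,p+1\}\times\{q,q+1\}$ with $1\le p<i$ and $1\le q<j$ that are not contained in $W$. For $i<i'$ and $j<j'$, we have
\[ f(i,j)+f(i',j')\ge f(i,j')+f(i',j), \]
with equality exactly when all four positions are in $W$. Put $m_{ij}=Q^{f(i,j)}n_{ij}$.

Expand a specified minor as a sum over permutations. Sorting a permutation by exchanging inverted pairs never lowers the exponent of $Q$, and an exchange preserves the exponent exactly when it takes place within $W$. So the largest exponent is attained precisely by the permutations that fix each $t$ with $(i_t,j_t)\notin W$. The leading coefficient in $Q$ is therefore the trace, a nonzero integer. It determines the sign if we take $Q>\ell!\max|n_{ij}|^\ell$ for every possible order $\ell$.
\end{proof}

The third is a routine padding of \textsc{subset sum}.

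\begin{lemma}
\label{sum}
Given a 3-CNF formula $\varphi$ with $\mu$ clauses and integers $r,s$ with $\min(r,s-r)\ge8\mu$, one can compute, in time polynomial in $s$, integers $0<\alpha_1<\dots<\alpha_s$ and $\theta$ such that $\varphi$ is satisfiable if and only if some $r$ of the $\alpha_t$ sum to $\theta$.
\end{lemma}
\begin{proof}
The standard reduction \cite[Section 34.5.5]{CLRS} uses two numbers per variable and two per clause. It gives positive integers $a_1,\dots,a_q,\theta_0$ with $q\le8\mu$, such that $\varphi$ is satisfiable if and only if some of the $a_i$ sum to $\theta_0$. Let $B=1+\theta_0+\sum a_i$. Take the $s$ distinct numbers $3^iB$ for $1\le i\le s-q$ and $3^iB+a_i$ for $1\le i\le q$, and let $\theta=\theta_0+B\sum_{i=1}^r3^i$. No carries occur. So a subset has sum $\theta$ exactly when it uses one number for each $i\le r$, uses no others, and its terms $a_i$ sum to $\theta_0$.
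\end{proof}

\begin{theorem}
\label{lower}
There is a constant $c>0$ such that the following hold for every rook pattern $P$ with $x$ holes, once $x$ is sufficiently large.
\begin{enumerate}
\item Every test for $P$ has at least $2^{\sqrt x/3}$ minors.
\item From $P$ and a 3-CNF formula $\varphi$ with at most $c\sqrt x$ clauses, one can construct in polynomial time an integer partial matrix with pattern $P$ that is partial TP if $\varphi$ is unsatisfiable, and is not partial TN if $\varphi$ is satisfiable.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Weights:} One of the four quadrants is a window $R\times C$ with $|R|,|C|\le\lceil n/2\rceil$ containing at least $x/4$ holes. Put $s=\lceil\sqrt x/2\rceil-1$. By the Erd\H os--Szekeres theorem, this quadrant has holes $(i_1,j_1),\dots,(i_{s+1},j_{s+1})$ with the $i_t$ increasing and the $j_t$ monotone. Call the first $s$ of them, and their lines, \textit{active}. All other holes and lines are \textit{passive}.

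Let $0=\alpha_0<\alpha_1<\dots<\alpha_s$ be integers to be chosen later, and let $\lambda=2n+1$. For $t\le s$, row $i_t$ and column $j_t$ both get weight $\lambda\alpha_t$. A passive row $i$ with $t$ active rows above it gets weight $\lambda\alpha_t+2i-1$. If the $j_t$ increase, a passive column $j$ with $t$ active columns to its left gets weight $\lambda\alpha_t+2j$. If they decrease, we do the same with the columns numbered from the right.

The row weights and the column weights are strictly monotone. Passive lines have distinct weights, and row $i_{s+1}$ and column $j_{s+1}$ are heavier than all active lines. The relative order of the weights does not depend on the $\alpha_t$.

\textbf{A balanced window:} For a window $W\supseteq R\times C$, \textit{discard} the heavier line of each passive hole in $W$. Let $I_W$ and $J_W$ be the remaining passive rows and columns of $W$, and put $d(W)=|I_W|-|J_W|$.

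If $W$ consists of all rows and the columns $C$, it contains at most $|C|-s$ passive holes. Then $|I_W|\ge n-|C|$ and $|J_W|\le|C|-s$, so $d(W)\ge0$. Symmetrically, $d(W)\le0$ if $W$ consists of the rows $R$ and all columns. We can pass from the first window to the second by adding columns and then removing rows, one at a time. Each step changes $d$ by at most $2$, so some window $W$ on the way has $d(W)\in\{0,1\}$. Fix it.

If $|I_W|+|J_W|+s$ is even, let $I_0=I_W$ and $J_0=J_W$. If it is odd, obtain $I_0$ and $J_0$ by removing the heaviest line in $I_W$ and $J_W$ together. This line is heavier than every active line, because one of row $i_{s+1}$ and column $j_{s+1}$ was not discarded. Define $k$ and $r$ by
\[ 2k=|I_0|+|J_0|+s,\qquad r=k-|I_0|. \]
Then $|r-s/2|\le1$, and none of $W$, $k$, $r$ depends on the $\alpha_t$.

\textbf{The lightest minors:} Call a set of lines of $W$ \textit{free} if it does not contain both lines of a hole. A free set has at most $|I_W|+|J_W|+s\le2k+1$ lines, so specified minors in $W$ have order at most $k$.

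A lightest free set of $2k$ lines contains no discarded line, since that line could be exchanged for the other line of its hole. It therefore consists of $I_0$, $J_0$, and one line of each active hole. (In the odd case there is room to leave out one more line, and the unique best choice is the one we removed.) All such sets have weight
\[ Z=w(I_0)+w(J_0)+\lambda\sum_{t=1}^s\alpha_t. \]
So the specified minors of order $k$ in $W$ have weight at least $Z$, with equality exactly for
\[ D_S=\Delta\bigl(I_0\cup\{i_t:t\in S\},\ J_0\cup\{j_t:t\in\{1,\dots,s\}\setminus S\}\bigr),\qquad S\subseteq\{1,\dots,s\},\ |S|=r. \]

Given an integer $\theta$, apply Lemma~\ref{encode} to $W$ with $T=w(I_0)+\lambda\theta$, erase the entries at the holes, and apply Lemma~\ref{border}. In the resulting partial matrix, a specified minor is negative if its trace is some $D_S$ with $\sum_{t\in S}\alpha_t=\theta$, and it is positive otherwise.

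\textbf{Conclusion:} For the second assertion, take the $\alpha_t$ and $\theta$ from Lemma~\ref{sum}. For the first, take $\alpha_t=2^t$ for $t\ge1$, and $\theta=\sum_{t\in S}2^t$ for a given $r$-element set $S$. The nonpositive specified minors are then exactly those with trace $D_S$, and a test must contain one of them. Different sets $S$ require different minors. Hence a test has at least $\binom sr=2^{(1/2-o(1))\sqrt x}$ members.
\end{proof}

Together with Corollary~\ref{random}, this shows, with no complexity assumption, that the smallest test for almost every rook pattern has between $2^{\sqrt x/3}$ and $O(e^{5\sqrt x}n^2)$ minors.

\section{Partial TN is Harder than Partial TP}
\label{tn}

The pinwheel argument divides by smaller minors, which may vanish in a partial TN matrix. We now show that this obstacle is real. Repeated rows and columns let us link several holes so that they act like a single hole in another position. In a random pattern, we can use such links to produce $\Omega(x/\log x)$ holes in increasing position, far more than the Erd\H os--Szekeres theorem provides.

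Given a rook pattern with $x$ holes, put $b=\lfloor x/5200\rfloor$. Among the rows that contain holes, group the first $5200b$ into consecutive \textit{blocks} $R_1,\dots,R_{13b}$ of $400$ rows each. Define column blocks $C_1,\dots,C_{13b}$ in the same way. Let $\Gamma$ be the bipartite graph on the blocks in which $R_p$ and $C_q$ are adjacent when $R_p\times C_q$ contains a hole. A block is \textit{inner} if its index is at most $10b$, and \textit{terminal} otherwise. The next lemma is a standard kind of routing statement for expanders, and we prove it by ball growing, as in \cite{LR}.

\begin{lemma}
\label{paths}
Let $x$ be sufficiently large, let $\rho=\lceil\log_2 2b\rceil$, and let $s$ be the largest even integer at most $b/(\rho+2)$. For all but a fraction $e^{-x/1000}$ of rook patterns, one can find in polynomial time $s$ vertex-disjoint paths in $\Gamma$, each of which joins terminal blocks $R_p$ and $C_p$ of the same index through inner blocks.
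\end{lemma}
\begin{proof}
Consider the property
\begin{center}
$(*)$\quad between any $b$ row blocks and any $b$ column blocks there is an edge.
\end{center}
For one choice of blocks, it fails with probability at most $(1-400b/x)^{400b}\le e^{-x/196}$, since $400b\ge x/14$. There are at most $4^{x/400}$ choices, so $(*)$ fails with probability at most $e^{-x/1000}$. Assume it holds.

We find the paths one at a time, each with at most $\rho+2$ blocks on either side. At every stage, at most $b$ blocks on either side have been used. Let $\Gamma'$ be the subgraph induced by the unused inner blocks. It has at least $9b$ vertices on each side.

We claim that some ball of radius $\rho$ in $\Gamma'$ has at least $2b$ vertices. Suppose not. Choose a vertex, and let $B_i$ be the ball of radius $i$ around it. Since $2^\rho\ge2b$, some $i<\rho$ has $|B_{i+1}|<2|B_i|$. Mark the vertices of $B_i$, delete all of $B_{i+1}$, and repeat in the remaining graph until at least $2b$ vertices are marked. At that point fewer than $4b$ are marked, and so fewer than $8b$ are deleted. One side has at least $b$ marked vertices, the other has at least $b$ remaining vertices, and there is no edge between these sets. This contradicts $(*)$ and proves the claim.

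This ball has at least $b$ vertices on one side. By $(*)$, the concentric ball $B$ of radius $\rho+1$ in $\Gamma'$ has at least $b$ vertices on each side. By $(*)$ again, fewer than $b$ terminal blocks on each side have no neighbor in $B$. At least $2b$ terminal indices are unused, so for one of them, $p$, both $R_p$ and $C_p$ have neighbors in $B$. They are joined through $B$ by a path with at most $2\rho+5$ vertices. Its ends are on opposite sides, so it has at most $\rho+2$ vertices on either side. Such a path can be found by breadth-first search.
\end{proof}

\begin{theorem}
\label{tnhard}
There is a constant $c>0$ such that, for large $x$, the following holds for all but a fraction $e^{-x/1000}$ of rook patterns $P$ with $x$ holes. From $P$ and a 3-CNF formula $\varphi$ with at most $cx/\log x$ clauses, one can construct in polynomial time an integer partial matrix with pattern $P$ that is partial TN if and only if $\varphi$ is unsatisfiable.
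\end{theorem}
\begin{proof}
Take the $s=\Omega(x/\log x)$ paths of Lemma~\ref{paths}, numbered by increasing terminal index. Together they have the same number $a$ of row blocks as of column blocks. Let $N$ be an $a$-by-$a$ matrix indexed by these blocks in their natural order. We will choose its entries below.

\textbf{Linking the holes:} For each edge of each path, choose a hole that gives rise to it, and call the two lines of that hole \textit{live}. The chosen holes are the only holes in live lines. Define data $M$ as follows. A specified entry whose row and column are both live is the entry of $N$ indexed by their blocks. Every other specified entry is $0$.

A specified minor of $M$ vanishes if it uses a line that is not live, or two lines from one block. Otherwise, it equals the minor of $N$ on the corresponding blocks. We claim that a minor of $N$ arises in this way exactly when it omits at least one block of every path.

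Indeed, a path with $h$ edges has $h+1$ blocks. If we take a live line from each of them, we take both lines of one of its $h$ holes. Conversely, suppose a block of the path is omitted. In each block that is used, take the line belonging to the edge that leads toward the omitted block. Then no hole has both of its lines taken. This proves the claim. So $M$ is partial TN if and only if the minors of $N$ that omit a block of every path are nonnegative.

\textbf{Choosing $N$:} Obtain $\alpha_1<\dots<\alpha_s$ and $\theta$ from Lemma~\ref{sum} with $r=s/2$. On each side, give the inner blocks of the paths the weights $1,2,\dots,a-s$ in order. Give both ends of the $t$th path the weight $a+\alpha_t$. The weights increase on each side, and the two sides have the same total weight $Y$. Apply Lemma~\ref{encode} with
\[ k=a-r,\qquad Z=2Y-\sum_{t=1}^s(a+\alpha_t),\qquad T=Y-ra-\theta. \]

A minor omitting a block of every path has order at most $k$. If its order is $k$, it omits exactly one block of each path, and exactly $r$ of these are row blocks. Its weight is then at least $Z$, with equality exactly when every omitted block is an end of its path. In that case its rows have weight $Y-ra-\sum_{t\in S}\alpha_t$, where $S$ indexes the paths whose row end is omitted. Every $r$-element set $S$ occurs. Hence one of these minors is negative if and only if some $r$ of the $\alpha_t$ sum to $\theta$.
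\end{proof}

The \textit{randomized exponential time hypothesis} asserts that for some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $\mu$ clauses in time $O(2^{\delta\mu})$. By the sparsification lemma \cite{IPZ}, this is equivalent to the usual form in terms of variables. Below, algorithms are required to be correct, and a time bound \textit{on a pattern} must hold for all integer data with that pattern. We write $L$ for the input length.

\begin{cor}
Assume the randomized exponential time hypothesis.
\begin{enumerate}
\item No algorithm checks partial TP in time $2^{o(\sqrt x)}L^{O(1)}$, or partial TN in time $2^{o(x/\log x)}L^{O(1)}$, on at least half of the rook patterns for all large $n=x$.
\item Let $x=x(n)\le n$ be computable in time polynomial in $n$. If $x/\log^2n\to\infty$, no algorithm checks partial TP in polynomial time on at least half of the rook patterns for all large $n$. The same holds for partial TN if $x/(\log n\log\log n)\to\infty$.
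\end{enumerate}
\end{cor}
\begin{proof}
Suppose there is such an algorithm, and let $\varphi$ have $\mu$ clauses. Choose the least $n$ for which Theorem~\ref{lower} (for TP) or Theorem~\ref{tnhard} (for TN) accommodates $\mu$ clauses. In the first part, $n=O(\mu^2)$ or $n=O(\mu\log\mu)$, respectively. In the second part, $\mu$ exceeds the number of clauses accommodated at $n-1$, which gives $\log n=o(\mu)$. In every case, the construction and the assumed time bound are $2^{o(\mu)}$.

Draw a random rook pattern, construct the data, and run the algorithm for $2^{\delta\mu/2}$ steps. For large $\mu$, with probability at least $1/3$ the construction succeeds and the algorithm halts, in which case it decides $\varphi$. A constant number of repetitions contradicts the hypothesis.
\end{proof}

In particular, on random rook patterns with $\lfloor\log^2n\rfloor$ holes, partial TP can almost always be checked in polynomial time, while under the hypothesis partial TN cannot. For partial TN, a factor of $\log x$ in the exponent remains between our lower bound and the $2^xL^{O(1)}$ algorithm of \cite{CJ}. We do not know which is closer to the truth.

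\end{document}
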